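# The number of terms needed in the series solution for Erlang queues with periodic transition rates and a long period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable $E_k/E_m/1$ queue whose phase transition rates $\lambda(t)$ and $\mu(t)$ are periodic, bounded, bounded away from zero and not proportional. Margolius expanded its periodic steady state in an infinite series and found in an example that a few terms suffice. We ask how many terms are needed for a fixed small error at a fixed positive level, uniformly in time. The shape of the rates is held fixed while the expected number $L$ of arrival phase transitions per period tends to infinity.

Suppose that $\mu/\lambda$ takes two values differing by $J$, each on one arc of the period. Then truncation needs exponentially many terms, and we find the exponent. If the terms and their coefficients are chosen freely, the least possible number is $(1+o(1))\pi^{-2}JL\log L$. Explicit weights achieve this count for all rates in our class, with $J$ the oscillation of $\mu/\lambda$. At least a constant multiple of $L$ terms is always necessary, and for analytic rates truncation attains this order.

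## 1 Introduction

This paper concerns the cost of the series solution for the $E_k/E_m/1$ queue with periodic rates. The queue has one server. A customer arrives after $k$ phases, each completed at rate $\lambda(t)$, and is served in $m$ phases, each completed at rate $\mu(t)$. Write $L$ for the integral of $\lambda$ over a period. A daily cycle usually contains many arrivals, so we study large $L$, with the shape of the rates fixed. This scaling is the uniform acceleration studied by Massey and Whitt [7].

Breuer [1] studied the asymptotic periodic distribution of queues with phase structure. Margolius obtained such distributions from integral equations [4] and estimated them from the singularities of a generating function [5]. For the $E_k/E_m/1$ queue she gave an exact series [6]. It has one term for each integer $n$, and that term is a combination of $m$ geometric sequences in the level.

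Margolius also bounded the error made by keeping only $|n|\le q$. The bound is for levels $j\ge3$. It decays as a power of $q$, with a constant that grows exponentially in $L$. In her example, where $L=3$, small values of $q$ are already accurate. We know of no earlier lower bound on how the number of terms must grow with $L$.

Fix a level $j\ge1$ and a sufficiently small $\varepsilon>0$. Let $q_j$ be the least $q$ for which the truncated series has error at most $\varepsilon$ at level $j$ throughout the period. Let $N_j$ be the least number of indices $n$ that achieve this when the indices and the constant coefficients of the geometric terms are chosen freely. We assume stability, and that the rates are bounded, bounded away from zero and not proportional. Let $J$ be the oscillation of $\mu/\lambda$. We prove the following as $L\to\infty$.

- For all such rates, $cL\le N_j\le(1+o(1))\pi^{-2}JL\log L$ for some $c>0$.
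- If the rates are real analytic, then $N_j$ and $q_j$ are both of order $L$.
- If $\mu/\lambda$ takes two values, each on one arc of the period, then
$$N_j\sim\frac{J}{\pi^2}\,L\log L,\qquad \log q_j\sim\frac{x(1-x)JL}{k(j-1)+3},$$
where $xL$ is the integral of $\lambda$ over either arc.

So no truncation bound valid for all rates can avoid exponential growth in $L$. Reweighting the terms reduces their number to order $L\log L$. In the worst case, no choice of coefficients improves even the leading constant.

Several of our tools come from approximation theory. Gottlieb and Shu [2] survey filters for Fourier series. Ivanov and Totik [3] determined how fast a polynomial of given degree can decrease away from a peak, and a similar logarithm appears there. Sugihara [10] used functions analytic in a strip to prove the optimality of double exponential quadrature; our weights and our sharp lower bound rest on the same function theory. Millar [8] discusses the analogous difference between truncating a modal series and fitting its coefficients in scattering by periodic surfaces.

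Section 2 reviews the series, and Section 3 rewrites it as a Fourier series. Section 4 proves the lower bounds for arbitrary coefficients. Section 5 constructs the weights, and Section 6 estimates the error of plain truncation.

## 2 Review of the series solution

Let $\lambda$ and $\mu$ be measurable, periodic with a common period, bounded and bounded away from zero. We measure time by $\int\lambda$. On this clock the period is $L$, arrival phases are completed at rate $1$, and service phases are completed at rate $\sigma_L(t)=\sigma(t/L)$. The *profile* $\sigma$ has period one and is the ratio $\mu/\lambda$ read on the new clock. Stretching the original period changes $L$ and leaves $\sigma$ unchanged. We fix $k$, $m$ and $\sigma$, and let $L$ grow.

Let $\bar\sigma$, $\sigma_+$ and $\sigma_-$ be the mean, essential supremum and essential infimum of $\sigma$. Put
$$\alpha=\sigma_+-\bar\sigma,\qquad\beta=\bar\sigma-\sigma_-,\qquad J=\alpha+\beta .$$
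Throughout, we assume the stability condition $\bar\sigma>m/k$, and that $J>0$.

The function
$$h(t)=\int_0^t(\sigma_L(u)-\bar\sigma)\,du$$
has period $L$. We place the origin at a maximum of $h$, so that $h\le h(0)=0$. Let $t_1\in(0,L)$ be a minimum of $h$, with $t_1/L$ fixed, and put $\Delta=-h(t_1)$. Then $\Delta/L$ is a positive constant.

We call the profile *two-valued* if it equals $\sigma_+$ on one arc of the period and $\sigma_-$ on the complementary arc. In that case
$$h(u)=\alpha u\ \text{ on }[t_1-L,0],\qquad h(u)=-\beta u\ \text{ on }[0,t_1],\qquad\Delta=\alpha\beta L/J. \tag{1}$$
In the notation of the introduction, $\Delta=x(1-x)JL$.

The state of the queue is $(r,a)$, where $r\ge0$ is the number of service phases remaining in the system and $a\in\{0,\dots,k-1\}$ is the arrival phase. Level $j\ge1$ consists of the states with $m(j-1)<r\le mj$. Let $p(t)=(p_{r,a}(t))$ be the periodic steady state.

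Put $\theta_n=2\pi n/L$. A *root of index $n$* is a pair $(w,v)$ with
$$w^kv^m=1,\qquad w+\bar\sigma v=1+\bar\sigma+i\theta_n,\qquad|v|<1 .$$
Its *mode* is
$$\phi_{r,a}(t)=e^{i\theta_nt+(v-1)h(t)}v^rw^{-a}.$$
In the notation of [6], $w=\chi_{\ell,n}^{1/k}$ and $v=\chi_{\ell,n}^{-1/m}$. Equations (21)–(23) of the arXiv version of [6] give the series $p=\sum_nB_n$ on $r\ge1$ and its truncation $p^{(q)}=\sum_{|n|\le q}B_n$, where
$$B_n(t)=\sum_{(w,v)}\frac{\phi(t)}{L(mw-k\bar\sigma v)}\int_0^L\frac{w^kp_{0,k-1}(u)-\sigma_L(u)\sum_ap_{1,a}(u)w^a}{\phi_{0,0}(u)}\,du . \tag{2}$$
The sum is over the roots of index $n$. Margolius takes $k$ and $m$ relatively prime. We rederive (2) below without that restriction.

A *root sum* is a finite linear combination $g$ of modes with constant complex coefficients. Its *size* is the number of distinct indices that it uses. Its error at level $j\ge1$ is
$$E_j(g)=\sup_t\ \max_{m(j-1)<r\le mj}\ \max_a\ |p_{r,a}(t)-g_{r,a}(t)|.$$

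The letters $c$ and $C$ denote positive constants. They may depend on $k,m,\sigma,j$ and on auxiliary parameters $\gamma,\delta$. They never depend on $L,t,n,q$ or on the root sum.

## 3 The forward equations and a Fourier series

Extend $p$ by zero to $r<0$. On arrays indexed by $\mathbb Z\times\{0,\dots,k-1\}$, define the commuting shifts
$$(Sf)_{r,a}=f_{r+1,a},\qquad(Af)_{r,a}=f_{r,a-1}\quad(a\ge1),\qquad(Af)_{r,0}=f_{r-m,k-1}.$$
Put $D=S-I$ and $G=A-I+\bar\sigma D$. The forward equations are
$$\dot p=Gp+\dot h\,Dp+b, \tag{3}$$
where $b_{0,a}=-b_{-1,a}=\sigma_Lp_{0,a}$ and all other entries of $b$ vanish. A mode satisfies $S\phi=v\phi$ and $A\phi=w\phi$, so it solves (3) with $b=0$.

For $0<\gamma\le1$, let $X_\gamma$ be the space with norm
$$\|f\|_\gamma=\sum_{r,a}|f_{r,a}|\gamma^{-r-ma/k}.$$
On this space $\|S\|_\gamma=\gamma$ and $\|A\|_\gamma=\gamma^{-m/k}$. Hence, for real $x$ and $t\ge0$,
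$$\|e^{-xD}\|_\gamma\le\omega_\gamma(x):=e^{x+\gamma|x|},\qquad\|e^{tG}\|_\gamma\le e^{t\psi(\gamma)}, \tag{4}$$
where $\psi(\gamma)=\gamma^{-m/k}-1+\bar\sigma(\gamma-1)$. The function $\psi$ is convex, with $\psi(1)=0$ and $\psi'(1)>0$. Fix $\gamma_0<1$ with $\psi(\gamma_0)<0$.

With $z=1+\bar\sigma+i\theta$, the resolvent
$$R(\theta)=(i\theta-G)^{-1}=\sum_{l\ge0}z^{-l-1}(A+\bar\sigma S)^l$$
exists on $X_\gamma$ when $|z|>1+\bar\sigma+\psi(\gamma)$. The series does not involve $\gamma$, so its values in different spaces agree. On $X_{\gamma_0}$ it is analytic and bounded in a strip about the real axis. For every $\gamma$ there is also a $K_\gamma\ge\max(1,2\|G\|_\gamma)$ such that the series converges on $X_\gamma$ for $|\theta|\ge K_\gamma$. There
$$R(\theta)=\sum_{l\ge0}(i\theta)^{-l-1}G^l. \tag{5}$$

**Lemma 1.** *The steady state $p(t)$ is bounded in $X_{\gamma_0}$ for each $L$. For each state $(r,a)$, the probability $p_{r,a}(0)$ is bounded below by a positive constant independent of $L$.*

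*Proof.* Start the queue in state $(0,0)$ at time $-NL$. Its generator is bounded on $X_{\gamma_0}$, so its law $p^N$ solves (3) in that space, with a bounded source $b^N$. Therefore
$$e^{-h(t)D}p^N(t)=e^{(t+NL)G}p^N(-NL)+\int_{-NL}^te^{(t-u)G}e^{-h(u)D}b^N(u)\,du .$$
Since $h\le0$, the right side has norm at most $C$ by (4). Letting $N\to\infty$ and using Fatou's lemma gives $\|p(t)\|_{\gamma_0}\le Ce^{2|h(t)|}$.

In particular $\|p(-1)\|_{\gamma_0}\le C$. So a fixed finite set of states has probability at least $1/2$ at time $-1$. From each of these states a finite path of transitions leads to $(r,a)$. A path of $l$ transitions is followed during $[-1,0]$ with probability at least $e^{-1-\sigma_+}\min(1,\sigma_-)^l/l!$. ∎

For real $y$, define
$$F(t,y)=e^{(y-h(t))D}p(t),\qquad\Gamma(t,y)=e^{(y-h(t))D}b(t).$$
The vector $\Gamma$ is supported on $r\le0$, and
$$\partial_tF=GF+\Gamma,\qquad\|\Gamma(t,y)\|_\gamma\le C\omega_\gamma(h(t)-y). \tag{6}$$
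Taking Fourier coefficients in $X_{\gamma_0}$ gives
$$\hat F_n(y):=\frac1L\int_0^Le^{-i\theta_nu}F(u,y)\,du=\frac1LR(\theta_n)\int_0^Le^{-i\theta_nu}\Gamma(u,y)\,du. \tag{7}$$

**Lemma 2.** *There are exactly $m$ roots of each index. They are simple and satisfy $|v|<\gamma_0$. On $r\ge1$,*
$$B_n(t)=e^{i\theta_nt}\hat F_n(h(t)), \tag{8}$$
*and $p^{(q)}(t)\to p(t)$ entrywise.*

*Proof.* Regard $w=z-\bar\sigma v$, with $z=1+\bar\sigma+i\theta_n$, as a function of $v$. It has no zero in the unit disc. On $|v|=\gamma\in[\gamma_0,1)$ we have $|w|>\gamma^{-m/k}$, because $\psi(\gamma)<0$. By Rouché's theorem, $w^kv^m-1$ has exactly $m$ zeros inside each such circle.

At a zero its derivative is $(mw-k\bar\sigma v)/(wv)$. If this vanished, $w$ and $v$ would have the same argument and $\psi'(|v|)$ would be zero. Then $|z|=1+\bar\sigma+\min\psi<1+\bar\sigma$, which is impossible.

Now apply the transform $f\mapsto\sum_rf_{r,\cdot}v^{-r}$, on $|v|=\gamma_0$, to (7). The vector $\Gamma(u,y)$ becomes
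$$(1-v)e^{(v-1)(y-h(u))}\sigma_L(u)p_{0,\cdot}(u).$$
The operator $R(\theta_n)$ becomes a $k\times k$ matrix. Its $(a,a')$ entry is $w^{a'-a-1}/(w^kv^m-1)$ if $a<a'$, and $w^kv^m$ times this expression if $a\ge a'$.

To invert the transform, multiply by $v^{r-1}/(2\pi i)$ and integrate around the circle. For $r\ge1$ the only poles are the roots. With $P_0=\sum_ap_{0,a}w^a$, the right side of (8) is therefore
$$\sum_{(w,v)}\frac{(1-v)\phi(t)}{L(mw-k\bar\sigma v)}\int_0^L\frac{\sigma_L(u)P_0(u)}{\phi_{0,0}(u)}\,du .$$
By the forward equations at $r=0$, the numerator of the integrand in (2) is $(w-1)P_0-\dot P_0$. Since $\dot\phi=(w-1+\sigma_L(v-1))\phi$, an integration by parts turns (2) into the last display. This proves (8).

Finally, each entry of $F(\cdot,y)$ is Lipschitz and periodic, so its Fourier series converges to it. Take $y=h(t)$. ∎

From now on we use (8) to define $B_n$ for $r\le0$ as well.

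## 4 Lower bounds for arbitrary coefficients

Fix $j\ge1$ and put $r_*=m(j+2)$. By Lemma 1 we may choose $\varepsilon_j>0$, independent of $L$, with $p_{r_*,0}(0)\ge2\varepsilon_j$. We prove two bounds.

**Theorem 1.** *For every non-constant profile there is a $c>0$ such that, for large $L$, every root sum with $E_j(g)\le\varepsilon_j$ has size at least $cL$.*

**Theorem 2.** *Let the profile be two-valued and let $0<\delta<1$. For large $L$, every root sum with $E_j(g)\le\varepsilon_j$ has size greater than $(1-\delta)\pi^{-2}JL\log L$.*

Both proofs attach a trigonometric polynomial to $g$. Accuracy keeps this polynomial away from zero at $t=0$. We show that it must be small there if it has too few frequencies.

### 4.1 Reduction to a scalar function

**Lemma 3.** *For every root sum $g$, we have $|p_{r,a}(t)-g_{r,a}(t)|\le E_j(g)$ for all $r>m(j-1)$ and all $a,t$.*

*Proof.* The entries of $f=p-g$ tend to zero as $r\to\infty$, uniformly in $t$. Let $M$ be the maximum of $|f_{r,a}(t)|$ over $r>m(j-1)$ and all $a,t$. Suppose that $M>E_j(g)$, and take the largest $r$ at which $M$ is attained. Then $r>mj$, and (3) gives
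$$f_{r,a}(t)=\int_{-\infty}^te^{-\int_u^t(1+\sigma_L)}\big((Af)_{r,a}(u)+\sigma_L(u)f_{r+1,a}(u)\big)\,du .$$
Here $|(Af)_{r,a}|\le M$ and $\sup_u|f_{r+1,a}(u)|<M$. So $|f_{r,a}(t)|<M$ for all $a$ and $t$, a contradiction. ∎

Let $f$ be either a root sum $g$ or a difference $p-g$. Suppose that its entries with $r>m(j-1)$ are bounded by $M$. Define
$$P_f(t)=\big[e^{-h(t)D}f(t)\big]_{r_*,0}.$$
This involves only entries with $r\ge r_*$.

Let $\tilde f$ be $f$ with the entries $r\le mj$ replaced by zero. By Lemmas 1 and 2 it is a periodic function with values in $X_{\gamma_0}$. It solves (3) with a source $\tilde b$ whose only nonzero entries are
$$\tilde b_{mj,a}=-\sigma_Lf_{mj+1,a},\qquad\tilde b_{r,0}=f_{r-m,k-1}\quad(mj<r\le mj+m).$$
Thus $\tilde\Gamma(u)=e^{-h(u)D}\tilde b(u)$ is supported on $r<r_*$. For every $\gamma$,
$$\|\tilde\Gamma(u)\|_\gamma\le CMe^{(1-\gamma)h(u)}. \tag{9}$$
The function $e^{-hD}\tilde f$ solves the differential equation in (6) with source $\tilde\Gamma$. Since $e^{tG}\to0$ on $X_{\gamma_0}$,
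$$P_f(t)=\int_{-\infty}^t\big[e^{(t-u)G}\tilde\Gamma(u)\big]_{r_*,0}\,du. \tag{10}$$
As in (7), the $n$th Fourier coefficient of $P_f$ is $\Phi_f(\theta_n)/L$, where
$$\Phi_f(\theta)=\Big[R(\theta)\int_{t_1-L}^{t_1}e^{-i\theta u}\tilde\Gamma(u)\,du\Big]_{r_*,0}. \tag{11}$$

For a root sum, $P_g$ is a trigonometric polynomial whose frequencies $\theta_n$ all come from indices of $g$. Also $P_g(0)=g_{r_*,0}(0)$. If $E_j(g)\le\varepsilon_j$, Lemma 3 shows that we may take $M=2$ and that
$$|P_g(0)|\ge\varepsilon_j. \tag{12}$$

### 4.2 General profiles

We use Turán's lemma; see [9]. There is an absolute constant $C_0$ such that every trigonometric polynomial $P$ of period one with $N$ nonzero coefficients satisfies
$$\max|P|\le(C_0/\ell)^{N-1}\max_U|P|$$
for every interval $U$ of length $\ell\le1$.

*Proof of Theorem 1.* The continuous function $h(Lx)/L$ does not depend on $L$ and is negative somewhere. Choose $x_0$ and $\ell>0$ so that it is at most $-\ell$ on $[x_0-\ell,x_0+\ell]$. For $t/L\in[x_0,x_0+\ell]$, equations (4), (9) and (10) give
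$$|P_g(t)|\le C\int_{-\infty}^te^{(t-u)\psi(\gamma_0)+(1-\gamma_0)h(u)}\,du\le Ce^{-cL}.$$
The last step follows by splitting the integral at $u=t-\ell L$. If $g$ has size $N$, then (12) and Turán's lemma give $\varepsilon_j\le C^Ne^{-cL}$. ∎

### 4.3 Two-valued profiles

When (1) holds, the function $\Phi_f$ has two properties, with constants independent of $L$.

**(a)** There is a $\xi_0>0$ such that $\Phi_f$ is analytic for $|\operatorname{Im}\theta|\le\xi_0$, and there $|\Phi_f(\theta)|\le CM(1+|\theta|)^{-2}$.

**(b)** For $0<\gamma<1/2$, the function $\Phi_f$ is analytic and bounded by $CM$ on the two half-strips
$$|\operatorname{Re}\theta|>K_\gamma,\qquad-(1-2\gamma)\alpha<\operatorname{Im}\theta<(1-2\gamma)\beta .$$

To see (a), use (1) and (9) with $\gamma=\gamma_0$. They bound the integral in (11) by $CM$ in a narrow strip, where $R$ is also bounded. The term $l=0$ of (5) contributes nothing, because the integral is supported on $r<r_*$. This gives the factor $(1+|\theta|)^{-2}$.

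For (b), the integrand in (11) has norm at most $CMe^{-\gamma\min(\alpha,\beta)|u|}$ in $X_\gamma$, and (5) bounds $R$.

*Proof of Theorem 2.* Suppose the statement fails along a sequence $L\to\infty$, and let $g$ be the corresponding root sums. Put
$$\gamma=\delta/8,\qquad K=K_\gamma,\qquad J'=(1-\delta/4)J,\qquad\Theta=(1-\delta/2)\frac J\pi\log L .$$
The number of $n$ with $K+1\le|\theta_n|\le\Theta$ is
$$(1-\delta/2)\pi^{-2}JL\log L-O(L).$$
For large $L$, at least $2L$ of these are not indices of $g$. At each such $n$ we have $\Phi_g(\theta_n)=0$. Passing to a subsequence, we may assume that at least $L$ of them always have the same sign. We treat the positive sign; the negative sign uses the left half-strip in the same way.

The right half-strip in (b) has width $J'$. Let $\operatorname{Im}\theta=\xi'$ be its centre line, so that $|\xi'|<J'/2$. The map
$$\zeta(\theta)=\sinh\frac{\pi(\theta-K-i\xi')}{J'}$$
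takes the half-strip conformally onto the right half-plane. For real $\theta\ge K+1$, both $\operatorname{Re}\zeta$ and $|\zeta|$ lie between positive constant multiples of $e^{\pi\theta/J'}$.

Let $\theta\in[K+1,K+2]$ and $\theta_n\in[K+1,\Theta]$. Write $\zeta=\zeta(\theta)$ and $\zeta_n=\zeta(\theta_n)$. Then
$$\left|\frac{\zeta-\zeta_n}{\zeta+\bar\zeta_n}\right|^2=1-\frac{4\operatorname{Re}\zeta\,\operatorname{Re}\zeta_n}{|\zeta+\bar\zeta_n|^2}\le1-ce^{-\pi\Theta/J'}=1-cL^{-\eta},$$
where $\eta=(1-\delta/2)/(1-\delta/4)<1$.

Dividing a bounded analytic function on the half-plane by the Blaschke factor of one of its zeros does not increase its supremum. We have at least $L$ zeros, so
$$|\Phi_g(\theta)|\le C\exp(-cL^{1-\eta})\longrightarrow0\qquad(K+1\le\theta\le K+2).$$
By (a) and Vitali's theorem, $\Phi_g\to0$ uniformly on every bounded real interval. The bound in (a) also gives $L^{-1}\sum_{|\theta_n|>X}|\Phi_g(\theta_n)|\le C/X$ for $X\ge1$. Hence
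$$P_g(0)=\frac1L\sum_n\Phi_g(\theta_n)\longrightarrow0,$$
which contradicts (12). ∎

The proof uses (1) only as an upper bound on $h$. It therefore gives a lower bound $cL\log L$ whenever $h(u)\le-c\operatorname{dist}(u,L\mathbb Z)$. This includes every step profile for which $h$ has a single maximum in each period.

## 5 A weighted series

We now show that the count in Theorem 2 suffices for every profile. Fix $0<\delta<1$, and put $J_\delta=(1+\delta)J$ and $\xi=(\beta-\alpha)/2$. Define
$$\kappa(\theta)=\exp\Big\{-L^{-\delta}\cosh\frac{\pi(\theta-i\xi)}{J_\delta}\Big\},\qquad q=\Big\lceil(1+2\delta)\frac{J_\delta}{2\pi^2}L\log L\Big\rceil .$$
The weights depend on the profile only through $\sigma_-$, $\bar\sigma$ and $\sigma_+$. Since $\kappa(-\theta)=\overline{\kappa(\theta)}$ for real $\theta$, the weighted sum below is real.

**Theorem 3.** *For every non-constant profile and large $L$, the root sum $g=\sum_{|n|\le q}\kappa(\theta_n)B_n$ satisfies*
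$$\sup_t\ \sum_{r\ge1}\sum_a|p_{r,a}(t)-g_{r,a}(t)|\le\frac C{\log L}.$$

*Proof.* We write the weighted series as a contour integral, identify its main part, and then remove its tail.

*The contour.* Let $\Sigma$ be the strip
$$-\alpha-\delta J/4\le\operatorname{Im}\theta\le\beta+\delta J/4 .$$
Its centre line is $\operatorname{Im}\theta=\xi$, and its width is less than $J_\delta$. Therefore
$$|\kappa(\theta)|\le\exp\big(-cL^{-\delta}e^{\pi|\operatorname{Re}\theta|/J_\delta}\big)\le1\qquad(\theta\in\Sigma). \tag{13}$$
Put $\rho=\delta J_\delta(2\pi)^{-1}\log L$. On the disc $|\theta|\le\rho$ we have
$$\kappa(\theta)=1+O(L^{-\delta/2}). \tag{14}$$
Let $\Omega$ be the union of the strip and the disc. Its boundary consists of an upper and a lower curve. On both, $|\theta|\ge\rho$ and $|\kappa|\le2$.

Fix $t$ and put $y=h(t)$. The function
$$Y(\theta)=\frac1{1-e^{-i\theta L}}\int_0^Le^{-i\theta u}F(t+u,y)\,du$$
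is meromorphic with values in $X_1$. By (8), its residue at $\theta_n$ is $B_n(t)/i$. Cut $\Omega$ along vertical segments midway between poles and send them to infinity. By (13) their contributions vanish, so
$$\sum_{n\in\mathbb Z}\kappa(\theta_n)B_n(t)=\frac1{2\pi}\int_{\partial\Omega}\kappa(\theta)Y(\theta)\,d\theta, \tag{15}$$
where the boundary is positively oriented.

By periodicity, $Y(\theta)=\int_0^{\pm\infty}e^{-i\theta u}F(t+u,y)\,du$. The limit is $+\infty$ on the lower curve and $-\infty$ on the upper curve. Integrate by parts and use (6) and $F(t,y)=p(t)$. For large $L$ this gives
$$Y(\theta)=R(\theta)p(t)+R(\theta)W(\theta),\qquad W(\theta)=\int_0^{\pm\infty}e^{-i\theta u}\Gamma(t+u,y)\,du .$$

*The main part.* For the term $R(\theta)p(t)$, the contour in (15) can be shrunk to the fixed circle $|\theta|=K_1$, where $K_1$ is $K_\gamma$ for $\gamma=1$. Since $\|p(t)\|_1=1$, equations (5) and (14) show that this term contributes $p(t)+O(L^{-\delta/2})$ in $X_1$.

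*The remainder.* Take $\gamma=\delta/8$. We have $h(t+u)-h(t)\le\alpha u$ for $u\ge0$, and $h(t+u)-h(t)\le\beta|u|$ for $u\le0$. By (6), on either curve the integrand of $W$ has norm at most $Ce^{-\delta J|u|/8}$ in $X_\gamma$. Thus $\|W(\theta)\|_\gamma\le C$.

The vector $W$ is supported on $r\le0$, so the term $l=0$ of (5) contributes nothing on $r\ge1$. Once $\rho\ge K_\gamma$, it follows that
$$\sum_{r\ge1}\sum_a\big|[R(\theta)W(\theta)]_{r,a}\big|\le C|\theta|^{-2}\qquad(\theta\in\partial\Omega).$$
The contribution to (15) is at most $C/\rho$.

*The tail.* By (4) and (8), $\|B_n(t)\|_1\le e^{2\Delta}\le e^{CL}$. Our choice of $q$ gives $e^{\pi\theta_q/J_\delta}\ge L^{1+2\delta}$. By (13), the terms with $|n|>q$ have total norm at most $CL\exp(CL-cL^{1+\delta})$. ∎

The size of $g$ is at most $2q+1$, and $\delta$ is arbitrary. Hence $N_j\le(1+o(1))\pi^{-2}JL\log L$ for every non-constant profile and every fixed $\varepsilon>0$. By Theorem 2, equality holds for two-valued profiles when $\varepsilon\le\varepsilon_j$.

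## 6 Error of the truncated series

### 6.1 Two-valued profiles

**Theorem 4.** *Let the profile be two-valued, let $j\ge1$, and put $\nu=k(j-1)+3$. Fix $0<\varepsilon\le\varepsilon_j$ and $0<\delta<1$. For large $L$,*
$$E_j(p^{(q)})>\varepsilon\quad\text{for all }q\le e^{(1-\delta)\Delta/\nu},$$
$$E_j(p^{(q)})\le\varepsilon\quad\text{for all }q\ge e^{(1+\delta)\Delta/\nu}.$$

We first expand the Fourier coefficients in terms of the two switching times.

**Lemma 4.** *Let the profile be two-valued, let $(r,a)$ lie in level $j\ge1$, and let $0<\gamma<1$. For $|\theta_n|\ge K_\gamma$ and $-\Delta\le y\le0$,*
$$L\hat F_n(y)_{r,a}=\sum_{\tau\in\{0,t_1\}}e^{-i\theta_n\tau}\left(\frac{d_\tau(y)}{(i\theta_n)^{\nu}}+\frac{\tilde d_\tau(y)}{(i\theta_n)^{\nu+1}}\right)+O\left(\frac{e^{(1+\gamma)|y|}}{|\theta_n|^{\nu+2}}\right).$$
*The coefficients $d_\tau$ and $\tilde d_\tau$ do not depend on $n$ and are $O(\omega_\gamma(h(\tau)-y))$. For $(r,a)=(mj,0)$,*
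$$d_0(y)=-Je^{-y}p_{0,k-1}(0).$$

*Proof.* Between switching times the generator is constant and bounded. So the first three derivatives of $p$ are bounded in $X_1$. For $0\le l\le3$ it follows that
$$\|\partial_u^l\Gamma(u,y)\|_\gamma\le C\omega_\gamma(h(u)-y)\le Ce^{(1+\gamma)|y|+(1-\gamma)h(u)} .$$
By (1), the integral of $e^{(1-\gamma)h}$ over a period is bounded. Write $[\,\cdot\,]_\tau$ for the jump at $\tau$. Three integrations by parts give, in $X_\gamma$,
$$\int_0^Le^{-i\theta_nu}\Gamma\,du=\sum_\tau e^{-i\theta_n\tau}\left(\frac{[\Gamma]_\tau}{i\theta_n}+\frac{[\partial_u\Gamma]_\tau}{(i\theta_n)^2}\right)+O\left(\frac{e^{(1+\gamma)|y|}}{|\theta_n|^3}\right).$$

All vectors here, including the remainder, are supported on $r\le0$. To move such a vector $f$ into level $j$ takes at least $k(j-1)+1=\nu-2$ applications of $A$. So the terms $l<\nu-2$ of (5) contribute nothing at $(r,a)$. Substituting (5) into (7) now proves the expansion.

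For the last statement, note that
$$[G^{\nu-2}f]_{mj,0}=f_{0,k-1},\qquad\Gamma_{0,k-1}(u,y)=e^{h(u)-y}\sigma_L(u)p_{0,k-1}(u).$$
The jump of $\sigma_L$ at $0$ is $-J$. ∎

*Proof of Theorem 4.* Put $\vartheta=\theta_{q+1}$. For $l\ge2$, define
$$T_l(x)=\frac1L\sum_{n>q}e^{i\theta_nx}\theta_n^{-l}.$$
Summing absolute values, and then summing by parts, gives the two bounds
$$|T_l(x)|\le C\vartheta^{1-l},\qquad|T_l(x)|\le\frac{C\vartheta^{-l}}{\operatorname{dist}(x,L\mathbb Z)}. \tag{16}$$
If $\operatorname{dist}(x,L\mathbb Z)\ge cL$ and $q\ge1$, a second summation by parts gives
$$T_l(x)=\frac{\vartheta^{-l}}L\left(\frac{i\,e^{i(\vartheta-\pi/L)x}}{2\sin(\pi x/L)}+O(1/q)\right). \tag{17}$$

Take $y=h(t)$ in Lemma 4. Its coefficients are $O(1)$ when $\operatorname{dist}(t-\tau,L\mathbb Z)\le2$, and are always $O(e^{(1+\gamma)\Delta})$. For $\vartheta\ge K_\gamma$, Lemma 2 and (16) therefore give
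$$p_{r,a}(t)-p^{(q)}_{r,a}(t)=2\operatorname{Re}\sum_\tau i^{-\nu}d_\tau(h(t))\,T_\nu(t-\tau)+O\big(e^{(1+\gamma)\Delta}\vartheta^{-\nu-1}+\vartheta^{-\nu}\big). \tag{18}$$
Applying (16) once more,
$$E_j(p^{(q)})\le C\big(e^{(1+\gamma)\Delta}\vartheta^{-\nu}+\vartheta^{1-\nu}\big).$$
With $\gamma=\delta/2$, this tends to zero uniformly for $q\ge e^{(1+\delta)\Delta/\nu}$. That proves the second assertion.

For the first assertion we consider three ranges of $q$. A small $\gamma$ is chosen in the second range and used again in the third.

*(i) $q\le L\sqrt{\log L}$.* The root sum $p^{(q)}$ has size $o(L\log L)$. Theorem 2 gives $E_j(p^{(q)})>\varepsilon_j$.

*(ii) $L\sqrt{\log L}\le q\le e^{2\gamma\Delta}$.* Apply Section 4 to $f=p-p^{(q)}$. By Lemma 3 we may take $M=E_j(p^{(q)})$. Since $\hat F_n(y)=e^{yD}\hat F_n(0)$, the function $P_f$ is the tail $|n|>q$ of the Fourier series of $F(t,0)_{r_*,0}$. Thus
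$$\Phi_f(\theta_n)=0\quad(|n|\le q),\qquad\Phi_f(\vartheta)=L\hat F_{q+1}(0)_{r_*,0}.$$
Use Lemma 4 at level $j+2$, with $y=0$ and with its parameter equal to $1/2$. The coefficients at $t_1$ are $O(e^{-\Delta/2})$, and $|d_0|\ge c$ by Lemma 1. Since $\vartheta\to\infty$,
$$|\Phi_f(\vartheta)|\ge c\,\vartheta^{-\nu-2k}.$$

On the other hand, $\Phi_f$ has at least $c_1L$ zeros within $\xi_0/2$ of $\vartheta$, where $c_1=\xi_0/(8\pi)$. Property (a) and Jensen's formula on the disc of radius $\xi_0$ about $\vartheta$ give
$$|\Phi_f(\vartheta)|\le CM\,2^{-c_1L}.$$
Choose $\gamma$ so small that $e^{2\gamma(\nu+2k)\Delta}\le2^{c_1L/2}$. This is possible because $\Delta/L$ is constant. Since $\vartheta\le q$ for large $L$, we obtain $M\ge c\,2^{c_1L/2}$.

*(iii) $e^{2\gamma\Delta}\le q\le e^{(1-\delta)\Delta/\nu}$.* Take $(r,a)=(mj,0)$. Choose $t\in[t_1+1,t_1+2]$ so that $i^{1-\nu}e^{i(\vartheta-\pi/L)t}$ is real. Then $h(t)=-\Delta+O(1)$, so $|d_0(h(t))|\ge ce^\Delta$ by Lemmas 1 and 4. The term $\tau=t_1$ in (18) is $O(\vartheta^{-\nu})$. By (17) and (18),
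$$E_j(p^{(q)})\ge\vartheta^{-\nu}\left(\frac{ce^\Delta}L-\frac{Ce^{(1+\gamma)\Delta}}\vartheta-C\right).$$
Because $\vartheta\ge e^{2\gamma\Delta}/L$, the first term in the parentheses dominates. Because $\vartheta\le4\pi q/L$, the error is at least $ce^{\delta\Delta}$. ∎

As an illustration, take $k=m=1$ and $\lambda=1$. Let $\mu$ equal $4$ for half of the period and $2$ for the other half. The traffic intensity never exceeds $1/2$. Here $J=2$ and $\Delta=L/2$. For a fixed small error at level one, truncation needs $e^{(1+o(1))L/6}$ terms. The best root sum needs $(2+o(1))\pi^{-2}L\log L$.

### 6.2 Analytic profiles

If $\lambda$ and $\mu$ are positive and real analytic, so is $\sigma$. This covers the sinusoidal example of [6].

**Theorem 5.** *If $\sigma$ is real analytic, then $E_j(p^{(q)})\le Ce^{CL-cq}$ for all $j\ge1$ and $q\ge0$.*

*Proof.* For some $\ell>0$, the profile is analytic and bounded on $|\operatorname{Im}x|\le\ell$. The forward equation is then a linear equation in $X_1$ with bounded analytic coefficients on $|\operatorname{Im}t|\le\ell L$. So $p$ extends analytically and periodically to this strip. Gronwall's inequality on vertical segments gives $\|p(t)\|_1\le e^{CL}$.

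Also $|h|\le CL$ on the strip. Hence $\|F(t,y)\|_1\le e^{CL}$ there, for $-\Delta\le y\le0$. Shifting the line of integration in the definition of $\hat F_n$ gives $\|\hat F_n(y)\|_1\le e^{CL-2\pi\ell|n|}$. Sum over $|n|>q$. ∎

Since $N_j\le2q_j+1$, Theorems 1 and 5 show that both $N_j$ and $q_j$ have order $L$ for non-constant analytic profiles and fixed $\varepsilon\le\varepsilon_j$.

## 7 Conclusion

For stable, non-proportional rates that are bounded above and away from zero, the number of terms needed in the series solution grows at least linearly with the period. For analytic rates truncation attains this order. For two-valued profiles it needs exponentially many terms. Explicit weights bring the count down to $(1+o(1))\pi^{-2}JL\log L$ for every profile, and two-valued profiles show that this constant cannot be lowered. We have not found the asymptotics of $N_j$ for every individual profile.

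The lower bounds concern root sums and say nothing about other numerical methods. Like the original series, the weighted series takes the boundary probabilities as input. It also retains a large cancellation, which no root sum can avoid. Between times $0$ and $t_1$ the modulus of every mode grows by a factor of at least $e^{(1-\gamma_0)\Delta}$. So if $E_j(g)\le\varepsilon_j$, then by (12) the moduli of the individual mode contributions to $g_{r_*,0}(t_1)$ add up to at least $\varepsilon_je^{(1-\gamma_0)\Delta}$, while $|g_{r_*,0}(t_1)|\le2$.
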